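\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\independent}{\mathrel{\perp\mkern-10mu\perp}}
\newcommand{\given}{\,|\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\lk}{\operatorname{lk}}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}
\title{On Connected Supports and the Hammersley--Clifford Theorem: a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For continuous densities, path-connected conditional supports can replace strict positivity in the intersection property of conditional independence. We determine how far this extends to the Hammersley--Clifford theorem. Let $G$ be a non-chordal graph whose variables take values in $\R^d$. We prove that $k$-connected conditional supports force every continuous Markov density to factorize on its support if and only if $k\ge\min\{d-1,\ell(G)\}$, where $\ell(G)$ is the real Leray number of the clique complex. Path-connectedness is therefore sufficient for scalar variables and insufficient for $d\ge2$, and no fixed $k$ works for all graphs and dimensions. The lower bound is attained by smooth, globally Markov densities that are not even limits of factorizing ones. If the factors must also reproduce the zeros of the density, then contractible conditional supports are not enough. We show this for every non-chordal graph when $d\ge3$, and for one graph with eight scalar variables.
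\end{abstract}

\section{Introduction}
\subsection{Positivity in Graphical Models}
The theory of undirected graphical models uses strict positivity of the density twice. Positivity implies the intersection property
\[
X\independent A\given B,C\ \text{ and }\ X\independent B\given A,C\quad\Longrightarrow\quad X\independent (A,B)\given C,
\]
which turns the pairwise Markov property into the global one. It is also the hypothesis of the Hammersley--Clifford theorem, by which a Markov density is a product of functions on cliques \citep[Theorems~3.7 and~3.9]{Lauritzen1996}.

\citet[Corollary~1 of the arXiv version]{Peters2015} replaces the first use by a topological condition. If $p(a,b,c)$ is continuous, it suffices that each non-empty set $\{(a,b):p(a,b,c)>0\}$ is path-connected. \citet{Boege2025} surveys related criteria. On chordal graphs the global Markov property already implies factorization \citep[Proposition~3.19]{Lauritzen1996}, so the second use disappears along with the first. We ask whether connectedness, or a higher-order version of it, can do the same on the remaining graphs.

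The closest results known to us concern finite state spaces. \citet{Moussouris1974} gives a Markov distribution on the four-cycle that does not factorize. \citet{Geiger2006} split factorization into a condition on the support and a system of binomial equations, and show that the Markov property implies neither. \citet{Chandgotia2016} compare Markov and Gibbs specifications on a fixed support, and \citet{Chandgotia2017} proves that on bipartite graphs their equality is preserved under a folding operation on supports. These works do not address the topology of the support of a continuous density.

\subsection{Main Contributions}
Section~\ref{sec:main} finds, for each non-chordal graph and each dimension of the variables, the exact order of connectedness that makes all continuous Markov densities factorize on their support (Corollary~\ref{cor:main}). The lower bound is Proposition~\ref{prop:lower}. It turns any hole of the clique complex into a Markov density that does not factorize. The interaction we use is a finite analogue of the Wess--Zumino term of field theory \citep{Witten1983}. Proposition~\ref{prop:upper} is the matching upper bound.

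Section~\ref{sec:appl} returns to the hypothesis of \citet{Peters2015}. For scalar variables, imposing it on all partitions of the variables yields factorization on the support for every graph (Proposition~\ref{prop:scalar}). The words ``on the support'' cannot be removed, even if all conditional supports are contractible (Proposition~\ref{prop:zeros}).

Section~\ref{sec:ex} shows the two kinds of failure in their simplest form.

\subsection{Markov Properties, Factorization and Conditional Supports}
Let $G$ be a finite undirected graph with vertex set $V$. A \emph{clique} is a set of pairwise adjacent vertices, not necessarily maximal. The graph is \emph{chordal} if it has no induced cycle of length four or more. Each variable $X_v$, $v\in V$, takes values in $\R^d$. Throughout, the joint distribution has a continuous Lebesgue density $p$.

We call the open set $\Omega=\{p>0\}$ the \emph{support}, and write $\Omega_S$ for its projection onto the variables in $S$. For $S\subsetneq V$ and $x_S\in\Omega_S$, the \emph{conditional support} is
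\[
\Omega(x_S)=\{x_{V\setminus S}:(x_S,x_{V\setminus S})\in\Omega\}.
\]
For $S=\emptyset$ this is $\Omega$ itself. A non-empty space is \emph{$k$-connected} if every continuous map into it from a sphere $\mathbb S^j$, $0\le j\le k$, extends to the ball. Thus $0$-connected means path-connected and $1$-connected means simply connected. We consider the following assumptions.
\begin{itemize}
\item[(C$_k$)] All conditional supports are $k$-connected.
\item[(C$_\infty$)] All conditional supports are contractible.
\end{itemize}
Strict positivity implies (C$_\infty$), which implies every (C$_k$). Projections preserve path-connectedness. Hence a compactly supported $p$ with (C$_0$) meets the hypotheses of \citet{Peters2015} for all disjoint groups of variables $A,B,C$. In particular, all our examples have the intersection property.

\begin{definition}[Markov Properties]
The density is \emph{pairwise Markov} if $X_u\independent X_v\given X_{V\setminus\{u,v\}}$ for all distinct non-adjacent $u,v$. By continuity, this says that
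\begin{equation}\label{eq:pair}
p(x_u,x_v,y)\,p(x_u',x_v',y)=p(x_u,x_v',y)\,p(x_u',x_v,y)
\end{equation}
for all values of the arguments. It is \emph{globally Markov} if $X_A\independent X_B\given X_S$ whenever $S$ separates $A$ from $B$ in $G$.
\end{definition}

A \emph{separation} is a partition $(A,B,S)$ of $V$ with $A,B\neq\emptyset$ and no edge between $A$ and $B$. To prove the global Markov property it is enough to write $p$, for each separation, as a function of $x_{A\cup S}$ times a function of $x_{B\cup S}$.

\begin{definition}[Factorization]
A \emph{clique product} is a function $q(x)=\prod_C\psi_C(x_C)$, where $C$ runs over the cliques and the $\psi_C$ are measurable with values in $[0,\infty)$. A function \emph{factorizes} if it equals a clique product almost everywhere. The density $p$ \emph{factorizes on its support} if it equals a clique product almost everywhere on $\Omega$.
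\end{definition}

So $p$ factorizes if and only if it factorizes on its support and the indicator $1_\Omega$ factorizes. Factorization on the support corresponds to the Gibbs property in \citet{Chandgotia2017}.

\section{Counter Examples}\label{sec:ex}
We write $|\cdot|$ for the maximum norm. For $m\ge1$ and a connected graph $H$ with vertex set $W$, let $\varepsilon=1/(2\#W)$ and
\begin{equation}\label{eq:shell}
\begin{aligned}
U&=\{a\in\R^{m+1}:1<|a|<2\},\\
\Sigma_H&=\{x\in U^W:|x_u-x_v|<\varepsilon\text{ for all edges }uv\text{ of }H\}.
\end{aligned}
\end{equation}
An element of $\Sigma_H$ is a cluster of points in the shell $U$, of diameter less than $1/2$. Its convex hull avoids the origin. We fix a smooth function $\chi_H\ge0$ that is positive exactly on $\Sigma_H$ and is a product of one factor for each vertex and one for each edge. Lemma~\ref{lem:shell} shows that $\Sigma_H$ is homotopy equivalent to $\mathbb S^m$, and becomes contractible once any of the points are held fixed.

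\begin{example}\label{ex:angle}
Let $G$ be the cycle with vertices $0,1,\dots,n$, where $n\ge3$, and let $d=2$. Let $H$ be the path $1,\dots,n$ and take $m=1$. For nearby $a,b\in U$, let $\theta(a,b)$ be the signed angle from $a$ to $b$ as seen from the origin. Define
\[
p(x)\ \propto\ \beta(x_0)\,\chi_H(x_1,\dots,x_n)\,\exp\big(x_{0,1}\,\theta(x_1,x_n)\big).
\]
Here $x_{0,1}$ is the first coordinate of $x_0$, and $\beta\ge0$ is smooth and positive exactly on $(-1,1)^2$. This density is smooth and satisfies (C$_0$).

It is globally Markov. Consider a separation $(A,B,S)$. If $0\in A$, then $1,n\in A\cup S$ and the exponent is a function of $x_{A\cup S}$. The case $0\in B$ is symmetric. If $0\in S$, the identity $\theta(x_1,x_n)=\sum_{i=1}^{n-1}\theta(x_i,x_{i+1})$ on $\Sigma_H$ splits the exponent.

It does not factorize on its support. Choose points $a_0,a_1,\dots,a_N=a_0$ of $U$ that go once counterclockwise around the origin in steps shorter than $\varepsilon$. Put $y^i=(a_i,\dots,a_i,a_{i+1})$, $\bar y^i=(a_i,\dots,a_i)$, $w=(1/2,0)$ and
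\begin{equation}\label{eq:cert1}
\Lambda(f)=\sum_{i=0}^{N-1}\big[f(w,y^i)-f(0,y^i)-f(w,\bar y^i)+f(0,\bar y^i)\big].
\end{equation}
Each summand vanishes if $f$ does not depend on $x_0$, or does not depend on $x_n$. If $f$ depends only on $(x_0,x_n)$, the sum telescopes. So $\Lambda$ annihilates every function of a clique, whereas $\Lambda(\log p)=\frac12\sum_i\theta(a_i,a_{i+1})=\pi$. Lemma~\ref{lem:cert} shows that exceptional null sets do not affect the conclusion.
\end{example}

In the second example the obstruction lies in the zeros of the density.

\begin{example}\label{ex:zeros}
Let $\lambda$ be smooth and non-decreasing, with $\lambda=1$ on $(-\infty,1]$ and $\lambda=7$ on $[2,\infty)$. On the four-cycle, with indices modulo $4$, consider variables $x_i=(t_i,e_i)\in\R^2$ subject to
\begin{equation}\label{eq:chains}
-3<t_i<3,\qquad t_{i+1}<e_i<\lambda(t_i)-t_{i-1}\qquad(i=1,\dots,4).
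\end{equation}
Each single inequality involves one variable or two adjacent ones. If $t_1+t_3<2$, then $\lambda(t_1)=1$ or $\lambda(t_3)=1$, so $t_2+t_4<1$. The same holds with the two sums exchanged. Hence every solution is either \emph{small}, with both sums below $1$, or \emph{large}, with both sums at least $2$.

Take the small solutions as the support. Smallness can be read off from $(x_1,x_3)$ and also from $(x_2,x_4)$, so discarding the large solutions preserves the global Markov property. No edge can detect it, however: a large solution with all $t_i=5/2$ agrees on each edge with some small solution. We prove in Section~\ref{sec:pfzeros} that all conditional supports are contractible, even if the eight coordinates are treated as separate variables.
\end{example}

\section{Necessary and sufficient connectedness for factorization on the support}\label{sec:main}
The cliques of $G$, including the empty one, form a simplicial complex $\Delta(G)$. We write $G[W]$ for the subgraph induced on $W$ and $\Ht_j$ for reduced homology with real coefficients. As usual, $\Ht_{-1}(\{\emptyset\})=\R$.

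\begin{definition}
\begin{itemize}
\item[(i)] The \emph{Leray number} of $G$ is
\[
\ell(G)=\max\{j\ge0:\Ht_{j-1}(\Delta(G[W]))\neq0\text{ for some }W\subseteq V\}.
\]
\item[(ii)] The \emph{link} $\lk S$ of a clique $S$ is $\Delta(G[W])$, where $W$ consists of the vertices outside $S$ that are adjacent to every vertex of $S$.
\end{itemize}
\end{definition}

The Leray number is a standard invariant, equal to the regularity of the Stanley--Reisner ring of $\Delta(G)$ \citep[see][]{Kalai2006}. A non-chordal graph has $\ell(G)\ge2$, with equality if it has no triangles. If we remove a perfect matching from the complete graph on $2m$ vertices, the clique complex is a sphere $\mathbb S^{m-1}$ and $\ell(G)=m$. In general $\ell(G)\le\#V/2$ (Lemma~\ref{lem:leray}).

We can now state the upper and the lower bound.

\begin{proposition}[Factorization on the Support]\label{prop:upper}
Let $p$ be continuous and pairwise Markov with respect to $G$. Assume one of the following.
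\begin{itemize}
\item[(i)] Whenever $S\neq V$ is a clique and $\Ht_{j-1}(\lk S)\neq0$, we have $\Ht_i(\Omega(x_S))=0$ for all $x_S\in\Omega_S$ and $0\le i\le j$.
\item[(ii)] \textup{(C$_k$)} holds with $k=\min\{d-1,\ell(G)\}$.
\end{itemize}
Then there are continuous functions $\phi_C:\Omega_C\to\R$, indexed by the cliques, with $\log p(x)=\sum_C\phi_C(x_C)$ for all $x\in\Omega$.
\end{proposition}

\begin{proposition}[Failure of Factorization on the Support]\label{prop:lower}
Let $G$ be non-chordal and $1\le m\le\min\{d-1,\ell(G)\}$. There is a smooth, compactly supported density $p$ on $(\R^d)^V$ such that
\begin{itemize}
\item[(i)] $p$ is globally Markov with respect to $G$, and $1_\Omega$ factorizes;
\item[(ii)] each conditional support is contractible or homotopy equivalent to $\mathbb S^m$, so that \textup{(C$_{m-1}$)} holds;
\item[(iii)] $\inf_q\int_\Omega|p-q|>0$, where $q$ ranges over all clique products.
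\end{itemize}
\end{proposition}

By (iii) and the Hammersley--Clifford theorem, these densities are not limits in total variation of strictly positive, continuous Markov densities. The two propositions together give the threshold.

\begin{corollary}[Sharp Threshold]\label{cor:main}
Let $G$ be non-chordal, $d\ge1$ and $k\ge0$. The following are equivalent.
\begin{itemize}
\item[(a)] Every continuous density on $(\R^d)^V$ that is pairwise Markov with respect to $G$ and satisfies \textup{(C$_k$)} factorizes on its support.
\item[(b)] $k\ge\min\{d-1,\ell(G)\}$.
\end{itemize}
The equivalence persists if (a) is restricted to smooth, compactly supported, globally Markov densities for which $1_\Omega$ factorizes.
\end{corollary}

On a square grid, for instance, the threshold is $0$ for scalar variables, $1$ for planar variables and $2$ in all higher dimensions. Over all non-chordal graphs with $n\ge4$ vertices, its largest value is $\min\{d-1,\lfloor n/2\rfloor\}$.

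The case $m=2$ of Proposition~\ref{prop:lower} is easy to picture on a cycle. The variables are the corners of a small polygon in a shell in $\R^3$, and the interaction is the signed solid angle under which the polygon is seen from the origin. Cutting the polygon along any diagonal splits this angle in two, which gives the Markov property. The angle is not a sum of edge terms, because the area form of the sphere is not exact.

\section{Application to Scalar Variables and the Role of Zeros}\label{sec:appl}
For $d=1$ the threshold is zero. Assumption (C$_0$) is slightly stronger than the hypothesis of \citet{Peters2015}, since it also covers conditional supports of a single variable. This difference turns out not to matter.

\begin{proposition}\label{prop:scalar}
Let $d=1$, and let $p$ be continuous and pairwise Markov with respect to an arbitrary graph $G$. Assume that for every partition $(A,B,C)$ of $V$ with $A,B\neq\emptyset$ and every $x_C\in\Omega_C$, the set $\{(x_A,x_B):p(x_A,x_B,x_C)>0\}$ is path-connected. Then $p$ factorizes on its support, with continuous $\phi_C$ as in Proposition~\ref{prop:upper}. In particular, $p$ factorizes if and only if $1_\Omega$ does.
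\end{proposition}

One might hope that sufficiently connected conditional supports make $1_\Omega$ factorize as well. Example~\ref{ex:zeros} and its extension to longer cycles rule this out.

\begin{proposition}\label{prop:zeros}
In each of the following cases there is a smooth, compactly supported, globally Markov density that satisfies \textup{(C$_\infty$)} and does not factorize:
\begin{itemize}
\item[(i)] $d\ge3$ and $G$ is any non-chordal graph;
\item[(ii)] $d=2$ and $G$ has an induced four-cycle;
\item[(iii)] $d=1$ and $G$ is the graph on $\Z_4\times\{1,2\}$ in which distinct vertices $(i,a)$ and $(j,b)$ are adjacent unless $j=i+2$.
\end{itemize}
\end{proposition}

Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\small
\begin{tabular}{l|c|c}
assumption & factorizes on its support & factorizes\\\hline\hline
strict positivity & yes & yes (Hammersley--Clifford)\\\hline
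(C$_\infty$) & yes (Prop.~\ref{prop:upper}) & can fail (Prop.~\ref{prop:zeros})$^\dagger$\\\hline
(C$_k$), $k\ge\min\{d-1,\ell(G)\}$ & yes (Prop.~\ref{prop:upper}) & can fail (Prop.~\ref{prop:zeros})$^\dagger$\\\hline
(C$_k$), $k<\min\{d-1,\ell(G)\}$ & can fail (Prop.~\ref{prop:lower}) & can fail (Prop.~\ref{prop:lower})
\end{tabular}
\caption{Continuous Markov densities on a non-chordal graph $G$ with variables in $\R^d$. The entries marked $\dagger$ are proved for every such $G$ if $d\ge3$, and for the graphs of Proposition~\ref{prop:zeros} if $d\le2$.}
\label{tab:summary}
\end{table}

\section{Conclusion}
Path-connected conditional supports give more than the intersection property when the variables are scalar: every continuous Markov density then factorizes on its support. For vector-valued variables this fails on every non-chordal graph, and the order of connectedness that restores it is exactly $\min\{d-1,\ell(G)\}$.

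No order of connectedness gives the Hammersley--Clifford theorem with its zeros included. For $d\ge3$ this holds on each non-chordal graph. For $d\le2$ we have given examples but have not classified the graphs on which the zeros can fail to factorize.

\section{Proofs}
We use standard facts from \citet{Hatcher2002}: the Hurewicz and Whitehead theorems, the Mayer--Vietoris sequence, the nerve theorem for covers by open convex sets, and the vanishing of the homology of an open subset of $\R^d$ in degrees $\ge d$. Conditional supports of an arbitrary open set are defined as they are for $\Omega$.

\subsection{Proof of Proposition~\ref{prop:upper}}
We need the following case of a lemma of \citet[Lemma~2.2]{Weiss2005}; see also \citet[Section~2.2]{Galatius2018}. Restrict a coordinate projection to an open subset of a Euclidean space. If all non-empty fibres are contractible, then this map is a weak homotopy equivalence onto its image.

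\begin{lemma}\label{lem:dim}
If all conditional supports of a non-empty open subset of $(\R^d)^V$ are $(d-1)$-connected, then they are all contractible.
\end{lemma}

For $d=1$, a related statement about definable sets is due to \citet{Basu2013}.

\begin{proof}
A $(d-1)$-connected open subset of $\R^d$ is contractible. For $d=1$ it is an interval. For $d\ge2$ it is simply connected and all its reduced integral homology vanishes. This settles conditional supports with one free variable.

If there are several free variables, project onto one of them. The fibres are conditional supports with fewer free variables, and are contractible by induction. By Weiss's lemma the conditional support is weakly equivalent to its image. The image is then a $(d-1)$-connected open subset of $\R^d$, so both sets are contractible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We may assume that $G$ is not complete. Assumption (ii) implies (i). If $k=d-1$, this follows from Lemma~\ref{lem:dim}. If $k=\ell(G)$, it follows because $\Ht_{j-1}(\lk S)\neq0$ forces $j\le\ell(G)$. We therefore assume (i) and write $\Delta=\Delta(G)$.

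A \emph{box} is a set $B=\prod_vB_v\subseteq\Omega$ with each $B_v\subseteq\R^d$ non-empty, open and convex. Let $\mathcal F_S(B)$ be the space of continuous functions on $B$ that depend only on $x_S$, and let $\mathcal M(B)=\sum_{S\in\Delta}\mathcal F_S(B)$.

\medskip\noindent{\bf Step 1: factorization on boxes.}
This is the classical argument. Fix $o\in B$, and let $R_v$ be the operator that substitutes $o_v$ for $x_v$. The $R_v$ are commuting projections. Let $\mathcal I_T$ be the range of $\prod_{v\in T}(1-R_v)\prod_{v\notin T}R_v$ on the continuous functions on $B$. Then
\begin{equation}\label{eq:anova}
\mathcal F_S(B)=\bigoplus_{T\subseteq S}\mathcal I_T,\qquad\mathcal M(B)=\bigoplus_{T\in\Delta}\mathcal I_T .
\end{equation}
By \eqref{eq:pair}, $(1-R_u)(1-R_v)\log p=0$ for distinct non-adjacent $u,v$. Hence $\log p|_B\in\mathcal M(B)$.

\medskip\noindent{\bf Step 2: a resolution of $\mathcal M$.}
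Let $I\subseteq\R[s_v:v\in V]$ be the ideal generated by the monomials $\prod_{v\notin S}s_v$, $S\in\Delta$. It contains $\prod_{v\notin T}s_v$ if and only if $T\in\Delta$. We use the dual form of Hochster's formula \citep[Corollary~1.40]{Miller2005}. It states that all generators in the minimal multigraded free resolution of $I$ have squarefree degrees $V\setminus S$ with $S\in\Delta$, and that the $j$th module has $\dim\Ht_{j-1}(\lk S)$ generators of degree $V\setminus S$.

Let $\Gamma_j$ be the finite set of generators of the $j$th module, which is empty for large $j$. Write $V\setminus S(\gamma)$ for the degree of $\gamma\in\Gamma_j$, so that
\begin{equation}\label{eq:labels}
\Ht_{j-1}(\lk S(\gamma))\neq0 .
\end{equation}
The coefficients of the differentials form real matrices $\R^{\Gamma_j}\to\R^{\Gamma_{j-1}}$. Their $(\gamma',\gamma)$ entry vanishes unless $S(\gamma)\subseteq S(\gamma')$. For $T\in\Delta$, the part of the resolution in degree $V\setminus T$ is an exact sequence
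\begin{equation}\label{eq:strand}
\cdots\to\R^{\{\gamma\in\Gamma_1:\,T\subseteq S(\gamma)\}}\to\R^{\{\gamma\in\Gamma_0:\,T\subseteq S(\gamma)\}}\to\R\to0,
\end{equation}
in which the map to $\R$ adds the coordinates.

Put $\mathcal P_j(B)=\bigoplus_{\gamma\in\Gamma_j}\mathcal F_{S(\gamma)}(B)$. The same matrices, followed by addition, define maps
\begin{equation}\label{eq:res}
\cdots\to\mathcal P_1(B)\to\mathcal P_0(B)\to\mathcal M(B)\to0
\end{equation}
that commute with restriction to smaller boxes. By \eqref{eq:anova}, this complex is the direct sum over $T\in\Delta$ of \eqref{eq:strand} tensored with $\mathcal I_T$. So it is exact.

\medskip\noindent{\bf Step 3: cohomology of $\mathcal F_S$.}
Cover $\Omega$ by countably many boxes, and let $N$ be the nerve of the cover. For a non-empty simplex $\tau\in N$, the intersection $B^\tau$ of its boxes is again a box. If $\mathcal A$ assigns vector spaces and restriction maps to boxes, let $H^i(\mathcal A)$ be the cohomology of the \v Cech complex $\prod_{\dim\tau=i}\mathcal A(B^\tau)$, $i\ge0$.

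Suppose that $\Ht_i(\Omega(b))=0$ for all $b\in\Omega_S$ and $0\le i\le j$. We claim that
\begin{equation}\label{eq:vanish}
H^0(\mathcal F_S)=C(\Omega_S)\qquad\text{and}\qquad H^i(\mathcal F_S)=0\quad(1\le i\le j),
\end{equation}
where $C(\Omega_S)$ denotes the continuous functions on $\Omega_S$. This is a version for continuous functions of a theorem of \citet{Buchdahl1983}, and we prove it directly.

For $b\in\Omega_S$ let $N_b=\{\tau\in N:b\in B^\tau_S\}$. We include the empty simplex, with $B^\emptyset_S=\Omega_S$, and work with augmented chain complexes. The complex $N_b$ is the nerve of the cover of $\Omega(b)$ by the convex sets $B_{V\setminus S}$, where $B$ runs over the boxes of the cover with $b\in B_S$. Hence $\Ht_i(N_b)=0$ for $-1\le i\le j$. Note that a simplex of $N_{b_0}$ lies in $N_b$ for all $b$ near $b_0$.

Call a family of chains $z_b$ of $N_b$ \emph{regular} if, near each $b_0$, it is a finite linear combination of simplices of $N_{b_0}$ with coefficients continuous in $b$. By induction on $i=-1,\dots,j$, we construct for each oriented $i$-simplex $\tau$ a regular family of $(i+1)$-chains $h_b(\tau)$, $b\in B^\tau_S$, with
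\begin{equation}\label{eq:homotopy}
\partial h_b(\tau)=\tau-h_b(\partial\tau).
\end{equation}
Here $h_b$ is extended linearly. By the induction hypothesis, the right-hand side is a regular family of cycles. Near $b_0$ it varies continuously in a finite-dimensional space of cycles of $N_{b_0}$. All these cycles are boundaries, so $\partial$ has a linear right inverse on that space. This gives a regular solution of \eqref{eq:homotopy} in a neighbourhood of $b_0$. Combine the local solutions with a locally finite partition of unity on $B^\tau_S$ whose supports lie in these neighbourhoods. The result solves \eqref{eq:homotopy}. It is regular, because near any $b_1$ only the finitely many terms whose supports contain $b_1$ contribute.

Now let $f$ be a \v Cech $i$-cocycle of $\mathcal F_S$ with $0\le i\le j$. Evaluation at $b$ gives a real cocycle $f_b$ of $N_b$. For an $(i-1)$-simplex $\sigma$, define $g(\sigma)(b)=f_b(h_b(\sigma))$. This is continuous on $B^\sigma_S$ by regularity. By \eqref{eq:homotopy},
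\[
g(\partial\tau)(b)=f_b(\tau)-f_b(\partial h_b(\tau))=f_b(\tau).
\]
For $i\ge1$ this shows that $f$ is a coboundary. For $i=0$ it shows that $f$ consists of the restrictions of $g(\emptyset)\in C(\Omega_S)$. This proves \eqref{eq:vanish}.

\medskip\noindent{\bf Step 4: gluing.}
Assumption (i), \eqref{eq:labels} and \eqref{eq:vanish} give
\[
H^0(\mathcal P_0)=\bigoplus_{\gamma\in\Gamma_0}C(\Omega_{S(\gamma)}),\qquad H^j(\mathcal P_j)=0\quad(j\ge1).
\]
Let $\mathcal K_j$ be the kernel of the map leaving $\mathcal P_j$ in \eqref{eq:res}, and let $\mathcal K_{-1}=\mathcal M$. The sequences $0\to\mathcal K_j\to\mathcal P_j\to\mathcal K_{j-1}\to0$ are exact on every box. They therefore give short exact sequences of \v Cech complexes. The associated long exact sequences yield injections
\[
H^1(\mathcal K_0)\hookrightarrow H^2(\mathcal K_1)\hookrightarrow H^3(\mathcal K_2)\hookrightarrow\cdots .
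\]
Since $\mathcal K_j=0$ for large $j$, we get $H^1(\mathcal K_0)=0$. So $H^0(\mathcal P_0)\to H^0(\mathcal M)$ is onto. By Step~1, $\log p$ defines an element of $H^0(\mathcal M)$, and a preimage is the required family $(\phi_C)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
We begin with three lemmas. The first describes the supports.

\begin{lemma}\label{lem:shell}
The set $\Sigma_H$ in \eqref{eq:shell} is homotopy equivalent to $\mathbb S^m$. Its conditional supports $\Sigma_H(x_S)$ with $S\neq\emptyset$ are contractible.
\end{lemma}

\begin{proof}
Fix $r\in W$. For $x\in\Sigma_H$ and each coordinate $j$, put
\[
\alpha_j=\min\{1,\max\{0,x_{r,j}+\tfrac12\}\},\qquad\mu_j=\alpha_j\max_vx_{v,j}+(1-\alpha_j)\min_vx_{v,j}.
\]
Move all the points $x_v$ linearly to $\mu$. This shrinks their differences and keeps $|x_v|<2$. If $x_{v,j}>1$, then $x_{r,j}>1/2$, so $\alpha_j=1$ and $\mu_j\ge x_{v,j}$. Likewise $x_{v,j}<-1$ implies $\mu_j\le x_{v,j}$. So the motion also keeps $|x_v|>1$. It is a deformation retraction onto the diagonal, which is a copy of $U\simeq\mathbb S^m$.

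Now fix $x_S$ and some $s\in S$. After reflecting coordinates we may assume that $x_s$ has non-negative entries. Let $K$ be the set of configurations with the given $x_S$ that satisfy the edge constraints and $|x_v|<2$ for all $v$. This set is convex and closed under the coordinatewise maximum $\vee$. All entries of its elements exceed $-1/2$. Within $K$, the remaining constraints $|x_v|>1$ thus read $\max_jx_{v,j}>1$, and increasing entries preserves them. Fix $y$ in the conditional support. Moving each $x$ linearly to $x\vee y$ and then linearly to $y$ contracts the conditional support within itself.
\end{proof}

A \emph{certificate} for $p$ is a finite sum $\Lambda(f)=\sum_in_if(x^i)$, with $n_i\in\Z$ and $x^i\in\Omega$, such that $\Lambda(\log p)\neq0$ and $\Lambda(f)=0$ whenever $f$ depends only on the variables of one clique. The next lemma adapts the binomial equations of \citet{Geiger2006} to densities.

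\begin{lemma}\label{lem:cert}
If $p$ has a certificate, then $\inf_q\int_\Omega|p-q|>0$, the infimum being over clique products.
\end{lemma}

\begin{proof}
Let $C$ be a clique, and count each point $x^i_C$ with multiplicity $|n_i|$. Applying $\Lambda$ to indicator functions of $x_C$ shows that the points with $n_i>0$ and those with $n_i<0$ form the same multiset. Hence every clique product $q$ satisfies, for every translation $t$,
\[
\prod_{n_i>0}q(x^i+t)^{n_i}=\prod_{n_i<0}q(x^i+t)^{-n_i}.
\]
If clique products converge to $p$ in $L^1(\Omega)$, then a subsequence converges almost everywhere on $\Omega$. So $p$ satisfies this identity for almost all small $t$, and by continuity for $t=0$. This contradicts $\Lambda(\log p)\neq0$.
\end{proof}

The last lemma is well known.

\begin{lemma}\label{lem:leray}
For each $0\le m\le\ell(G)$ there is a set $W\subseteq V$ with $\Ht_{m-1}(\Delta(G[W]))\neq0$. Moreover, $\ell(G)\le\#V/2$.
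\end{lemma}

\begin{proof}
Let $j\ge1$, let $W$ be minimal with $\Ht_{j-1}(\Delta(G[W]))\neq0$, and let $W'$ be the set of neighbours in $W$ of some $v\in W$. By Mayer--Vietoris, the sequence
\[
\Ht_{j-1}(\Delta(G[W\setminus\{v\}]))\to\Ht_{j-1}(\Delta(G[W]))\to\Ht_{j-2}(\Delta(G[W']))
\]
is exact. The first group vanishes, so the last one does not. Since $\Delta(G[W])$ is not a cone, $\#W'\le\#W-2$. Both claims follow by descending from $j=\ell(G)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
{\bf Step 1: reduction to an induced subgraph.}
Suppose that a density is given on an induced subgraph $G[W]$, with variables of dimension at most $d$. We \emph{pad} it as follows: for each missing real coordinate, multiply by a smooth density that is positive exactly on $(-1,1)$. The global Markov property passes from $G[W]$ to $G$, and so does factorization of $1_\Omega$. Each new conditional support is a cube, or an old conditional support times a (possibly zero-dimensional) cube. Every clique of $G$ meets $W$ in a clique, so a certificate remains one when its points are padded with zeros.

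By Lemma~\ref{lem:cert}, it thus suffices to find a density with (i), (ii) and a certificate on some induced subgraph, with variables in $\R^{m+1}$. For $m=1$, take an induced cycle of length at least four and use Example~\ref{ex:angle}, Lemma~\ref{lem:shell} and \eqref{eq:cert1}.

From now on let $m\ge2$. By Lemma~\ref{lem:leray} there is $H=G[W]$ with $\Ht_{m-1}(\Delta(H))\neq0$. Passing to a component, we may take $H$ connected. Choose a real $(m-1)$-cycle $z$ and an integer $(m-1)$-cocycle $c$ of $\Delta(H)$ with $\langle c,z\rangle=1$. We regard both as alternating functions on $W^m$ that vanish unless their arguments form a clique with $m$ elements. Then
\begin{equation}\label{eq:pairing}
\frac1{m!}\sum_{v_1,\dots,v_m}c(v_1,\dots,v_m)\,z(v_1,\dots,v_m)=1 .
\end{equation}

\medskip\noindent{\bf Step 2: the density.}
Let $\omega$ be the solid angle form on $\R^{m+1}\setminus\{0\}$, a closed $m$-form, normalized to have integral one over the unit sphere. For points $a_0,\dots,a_m$ whose convex hull avoids the origin, let $\Theta(a_0,\dots,a_m)$ be the integral of $\omega$ over the oriented affine simplex with these vertices. This is a smooth alternating function. Define
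\begin{equation}\label{eq:wz}
\phi(x)=\sum_\sigma z(\sigma)\,\Theta(a,x_\sigma).
\end{equation}
Here $\sigma$ runs over the cliques of $H$ with $m$ elements, each in one fixed order. The apex $a$ is any point within distance less than $1$ of $x_r$, for a fixed $r\in W$.

The value does not depend on the apex. Indeed, two apexes $a,a'$ and all the $x_v$ lie in a convex set that avoids the origin. For $\sigma=(v_1,\dots,v_m)$, Stokes' theorem gives
\[
\Theta(a,x_\sigma)-\Theta(a',x_\sigma)=\sum_{i=1}^m(-1)^{i-1}\Theta(a,a',x_{\sigma\setminus v_i}).
\]
The right-hand sides cancel when summed against $z$, since $\partial z=0$. Taking $a=x_r$ shows that $\phi$ is smooth near the closure of $\Sigma_H$. So
\[
p(x)\ \propto\ \chi_H(x)\exp(\phi(x))
\]
is smooth, and its support is the bounded set $\Sigma_H$. The indicator of $\Sigma_H$ factorizes, and (ii) follows from Lemma~\ref{lem:shell}.

Let $(A,B,S)$ be a separation of $H$. As $H$ is connected, there is some $s\in S$. Take $a=x_s$ in \eqref{eq:wz}. Every clique lies in $A\cup S$ or in $B\cup S$, so each term of $\phi$ is a function of $x_{A\cup S}$ or of $x_{B\cup S}$. The same holds for the factors of $\chi_H$. This proves (i).

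We also need a derivative of $\phi$ at a diagonal point $(a,\dots,a)$, $a\in U$. Near this point we can keep the apex in \eqref{eq:wz} fixed at $a$. We have
\[
\Theta(a,a+y_1,\dots,a+y_m)=\int_{s_i\ge0,\ \sum s_i\le1}\omega_{a+\sum s_iy_i}(y_1,\dots,y_m)\,ds .
\]
Let $(v_1,\dots,v_m)$ be an ordered clique, and differentiate once in each $x_{v_j}$, in direction $\xi_j$. Only one term of \eqref{eq:wz} depends on all these variables, so
\begin{equation}\label{eq:deriv}
\partial_{v_1,\xi_1}\cdots\partial_{v_m,\xi_m}\phi\,(a,\dots,a)=\frac1{m!}\,z(v_1,\dots,v_m)\,\omega_a(\xi_1,\dots,\xi_m).
\end{equation}

\medskip\noindent{\bf Step 3: a functional that annihilates functions of cliques.}
The inclusion of $U$ in $\R^{m+1}\setminus\{0\}$ is a homotopy equivalence. So there is a smooth map $g:\R^m\to U$, constant outside $[-1,1]^m$, with $\int_{\R^m}g^*\omega=1$. To a function $f$ on $U^W$ we associate the function $F((y_v)_v)=f((g(y_v))_v)$ on $(\R^m)^W$.

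Fix a small $h>0$ and a linear order on $W$. Let $T_{v,j}$ be the shift operator that adds $h$ to the $j$th coordinate of $y_v$, and put
\[
T_j=\prod_{v\in W}T_{v,j},\qquad D_{v,j}=(T_{v,j}-1)\prod_{u<v}T_{u,j}.
\]
All these operators commute. The operator $D_{v,j}$ annihilates functions that do not depend on $y_v$, and by telescoping
\begin{equation}\label{eq:tele}
\sum_{v\in W}D_{v,j}=T_j-1 .
\end{equation}
Define
\[
\Lambda_h(f)=\sum_{y\in h\Z^m}\ \sum_{v_1,\dots,v_m}c(v_1,\dots,v_m)\,\big(D_{v_1,1}\cdots D_{v_m,m}F\big)(y,\dots,y).
\]
The terms with $y\notin[-2,2]^m$ vanish, because $g$ is constant near such $y$. In the other terms, $F$ is evaluated at points with $|y_u-y_v|\le h$ for all $u,v$. Since $g$ is Lipschitz, for small $h$ the functional $\Lambda_h$ is a finite integer combination of evaluations at points of $\Sigma_H$.

Let $f$ depend only on $x_C$, where $C$ is a clique, which we may take non-empty. Only tuples in $C^m$ contribute to $\Lambda_h(f)$. Fix $u\in C$. For these tuples the cocycle identity reads
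\[
c(v_1,\dots,v_m)=\sum_{j=1}^m(-1)^{j-1}c(u,v_1,\dots,\widehat{v_j},\dots,v_m),
\]
where the hat marks an omitted argument. The $j$th coefficient on the right does not involve $v_j$. So in the $j$th term we can sum $D_{v_j,j}$ over $v_j\in C$, or equivalently over $v_j\in W$. By \eqref{eq:tele},
\[
\Lambda_h(f)=\sum_{j=1}^m\ \sum_{y\in h\Z^m}\big((T_j-1)F_j\big)(y,\dots,y),
\]
where $F_j$ is a linear combination of the functions $\big(\prod_{i\neq j}D_{v_i,i}\big)F$. As $m\ge2$, each of these contains a difference operator. Hence $F_j(y,\dots,y)$ vanishes outside a bounded set. The sum over $y$ telescopes in direction $j$, and $\Lambda_h(f)=0$.

\medskip\noindent{\bf Step 4: the value at $\log p$.}
By Step~3, $\Lambda_h(\log p)=\Lambda_h(\phi)$. For $f=\phi$, the function $F$ is smooth near the diagonal. For every ordered clique $(v_1,\dots,v_m)$, \eqref{eq:deriv} and the chain rule give
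\[
\big(D_{v_1,1}\cdots D_{v_m,m}F\big)(y,\dots,y)
=\frac{h^m}{m!}\,z(v_1,\dots,v_m)\,\omega_{g(y)}(\partial_1g,\dots,\partial_mg)+O(h^{m+1}),
\]
uniformly in $y\in[-2,2]^m$. This cube contains $O(h^{-m})$ lattice points. Using \eqref{eq:pairing}, we obtain a Riemann sum, and
\[
\lim_{h\to0}\Lambda_h(\log p)=\int_{\R^m}g^*\omega=1 .
\]
So $\Lambda_h$ is a certificate for small $h$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scalar}}
\begin{proof}
We may assume that $G$ is not complete. Let $V_0$ be the set of vertices that are adjacent to all others. If a clique $S$ does not contain $V_0$, then $\lk S$ is a cone and has no reduced homology. By Proposition~\ref{prop:upper}(i), it is therefore enough to show that $\Omega(x_S)$ is contractible whenever $V_0\subseteq S\subsetneq V$. By Lemma~\ref{lem:dim}, applied to the sets $\Omega(x_{V_0})$, we only need these conditional supports to be path-connected.

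If at least two variables are free, this is the assumption. Otherwise $V\setminus S=\{u\}$ with $u\notin V_0$. Choose $v\neq u$ not adjacent to $u$. The conditional support of $(X_u,X_v)$ given $x_{S\setminus\{v\}}$ is path-connected, and by \eqref{eq:pair} it is a product set. Its first factor is $\Omega(x_S)$, which is thus path-connected.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:zeros}}\label{sec:pfzeros}
\begin{proof}
{\bf Step 1: the density.}
We extend Example~\ref{ex:zeros} to a cycle of length $4+r$, $r\ge0$. Its variables, in cyclic order, are $x_1,x_2,x_3,x_4,y_r,\dots,y_1$, where $x_i=(t_i,e_i)\in\R^2$ and $y_j=(a_j,b_j,c_j)\in\R^3$. With $a_0=t_1$, impose
\begin{equation}\label{eq:pos}
-3<t_i<3\quad(i=1,\dots,4),\qquad-3<a_r<\dots<a_0,
\end{equation}
and the four chains of inequalities
\begin{align*}
&\text{chain 1:}&t_2&<e_1<b_1<\dots<b_r<\lambda(a_r)-t_4,\\
&\text{chain 2:}&t_3&<e_2<\lambda(t_2)-t_1,\\
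&\text{chain 3:}&t_4&<e_3<\lambda(t_3)-t_2,\\
&\text{chain 4:}&t_1&<c_1<\dots<c_r<e_4<\lambda(t_4)-t_3.
\end{align*}
For $r=0$ this is \eqref{eq:chains}. Each single inequality involves one variable or two adjacent ones. We call the $t_i$ and $a_j$ \emph{positions} and the other coordinates \emph{spacers}. Write $\tau_1=a_r$, and $\tau_i=t_i$ for $i=2,3,4$. Chain $i$ implies $t_{i-1}+t_{i+1}<\lambda(\tau_i)\le\lambda(t_i)$. So, as in Example~\ref{ex:zeros}, every solution is small or large.

Let $\kappa\ge0$ be smooth and positive exactly on $(0,\infty)$. Let $q$ be the product of $\kappa(\text{right side}-\text{left side})$ over all the single inequalities. This is a smooth clique product with bounded support. Let $\eta$ be smooth, with $\eta=1$ on $(-\infty,1]$ and $\eta=0$ on $[2,\infty)$. Define
\begin{equation}\label{eq:two}
p\ \propto\ q\cdot\eta(t_1+t_3)=q\cdot\eta(t_2+t_4).
\end{equation}
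Its support $\Omega$ is the set of small solutions.

Consider a separation $(A,B,S)$. If $t_1$ and $t_3$ both belong to $A\cup S$, or both to $B\cup S$, then the first form in \eqref{eq:two} splits. Otherwise one of them belongs to $A$ and the other to $B$. Then $t_2$ belongs to $S$, and the second form splits. So $p$ is globally Markov. For $r=0$, the same argument applies to the graph in (iii), with $t_i$ at the vertex $(i,1)$ and $e_i$ at $(i,2)$.

\medskip\noindent{\bf Step 2: the conditional supports.}
Fix any proper subset of the real coordinates at values that occur in $\Omega$, and let $\Omega'$ be the resulting conditional support. We show that $\Omega'$ is path-connected. Lemma~\ref{lem:dim} with $d=1$ then gives (C$_\infty$), however the coordinates are grouped into variables.

For given positions, the admissible spacers form a convex set. Projections are open maps, so it suffices to show that the set $K$ of position vectors occurring in $\Omega'$ is connected. This set is described by the fixed positions, by \eqref{eq:pos}, by $t_1+t_3<1$ and $t_2+t_4<1$, and by
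\[
t_{i+1}<\alpha_i,\qquad t_{i-1}<\lambda(\tau_i)-\beta_i
\]
for each chain $i$ that contains a fixed spacer. Here $\alpha_i$ and $\beta_i$ are the smallest and the largest fixed spacer of the chain. A chain without fixed spacers imposes nothing further, because $\lambda\ge1$.

Arrange the positions in the cyclic order $t_2,t_3,t_4,a_r,\dots,a_1,t_1$. Apart from constant lower bounds, the only constraints that can be violated by lowering a free position have the form
\begin{equation}\label{eq:mono}
\text{position}\ <\ \text{non-decreasing function of the next position}.
\end{equation}
It follows that $K$ is closed under coordinatewise minima. So it is enough to join $w\in K$ to any $w'\in K$ with $w'\le w$.

At $w$, one of $t_2,t_4$ is less than $1$. Start with this position, go once around the cyclic order, and lower each position continuously to its value at $w'$. The first move does not change the value of $\lambda$ at the moving position, so it violates no constraint. In each later move, the preceding position already has its value at $w'$. The constraint \eqref{eq:mono} between the two then holds throughout the move, because it holds at $w'$. The path therefore stays in $K$.

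\medskip\noindent{\bf Step 3: failure of factorization.}
Choose a large solution $x^*$ with all $t_i=5/2$, with $a_1,\dots,a_r\in(2,5/2)$, and with all spacers in $(5/2,9/2)$. Then $p$ vanishes near $x^*$.

For each $i\in\Z_4$, modify $x^*$ to a point $x^i$ as follows. Set $t_{i+2}=t_{i+3}=-5/2$. If this lowers $t_1$, choose new $a_j$ that satisfy \eqref{eq:pos}. Keep the spacers of chains $i$ and $i+1$, whose inequalities have only been relaxed. Choose new spacers for the other two chains, which is possible since $t_1+t_3=t_2+t_4=0$. Then $x^i\in\Omega$, and $x^i$ agrees with $x^*$ on $(x_i,x_{i+1})$. The point $x^4$ also agrees with $x^*$ on all the $y_j$. Hence for every clique $C$ there is a point $x^C\in\Omega$ with $x^C_C=x^*_C$. This holds for the graph in (iii) as well, since its maximal cliques are the sets $\{t_i,e_i,t_{i+1},e_{i+1}\}$.

In cases (i) and (ii), place the construction on an induced cycle of $G$, with $r=0$ in case (ii). Pad it as in Step~1 of the proof of Proposition~\ref{prop:lower}, and pad $x^*$ and the $x^C$ with zeros. All the properties above are preserved.

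Finally, suppose that $p=\prod_C\psi_C$ almost everywhere. For almost every small translation $s$, this equality holds at $x^*+s$ and at all the points $x^C+s$. Since $p(x^C+s)>0$, we have $\psi_C(x^*_C+s_C)>0$ for every $C$. Therefore $p(x^*+s)>0$, a contradiction.
\end{proof}

\end{document}
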